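# Forecasting Delayed Updates in Cooperative Adversarial Bandits and MDPs: Complete-Graph Regret on Every Connected Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ agents on a communication network face the same adversarial losses for $K$ episodes, and that messages cross one edge per episode. Known regret bounds trade the number of agents that one hears from against the delay of hearing them. For $A$-armed bandits on a long cycle, the best known regret is $\widetilde{\mathcal O}(A^{1/4}\sqrt K)$, and the optimality of this trade-off was left open (Cesa-Bianchi et al., COLT'16). For Markov Decision Processes (MDPs), both general networks and the optimal rate under shared transition randomness were left open (Lancewicki et al., ICML'22).

We show that the network does not affect the leading term of the regret. Our starting point is the *introduced feedback delays* of Kulkarni, Nguyen, Chang, and Dai (2026). They let us pool the agents' data in a learner that moves slowly and needs no visitation probabilities. Each agent then uses her own recent losses to *forecast* the updates of this learner that have not reached her yet. On every connected network, every agent has the following expected regret, up to additive terms independent of $K$ and of the network:

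- $\mathcal O(\sqrt{(1+A/N)K\log A})$ in adversarial bandits, which is the full-information rate when $N\ge A$;
- $\mathcal O(H^2\sqrt{(H+SA/N)K\log A})$ in unknown adversarial MDPs with $S$ states and horizon $H$, when the agents' transitions are independent;
- $\mathcal O(H^2\sqrt{(S+SA/N)K\log A})$ when their transitions are shared.

All three rates are optimal up to $\sqrt{\log A}$ and polynomial factors in $H$.

## 1 Introduction

In cooperative online learning, several agents solve the same problem and exchange observations with their neighbors in a graph. Each agent sees only the losses of her own actions, and we measure her *individual regret* against the best fixed policy. We study adversarial bandits and, more generally, episodic Adversarial MDPs (AMDPs) with unknown transitions.

For bandits on the complete graph, the optimal regret is $\widetilde\Theta(\sqrt{(1+A/N)K})$. On other graphs, distant observations arrive late. Cesa-Bianchi et al. (2016, 2019) let the agents listen up to distance $d$. They bound the average regret by $\widetilde{\mathcal O}(\sqrt{(d+A\alpha_d/N)K})$, where $\alpha_d$ is the independence number of the $d$-th power of the graph. They ask for individual bounds, and whether their rate is optimal. Bar-On and Mansour (2019) give individual bounds in terms of the degrees, but the optimal rate has remained unknown. On a cycle with $N\ge A$, it is only known to lie between $\sqrt K$ and $A^{1/4}\sqrt K$.

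For MDPs, Lancewicki et al. (2022) study the complete graph under two kinds of randomness. With *fresh* randomness, the agents' transitions are independent. With *non-fresh* randomness, agents who take the same action in the same state move to the same next state. For non-fresh AMDPs with unknown transitions, their algorithm needs $\sqrt K$ agents. They leave open the optimal non-fresh rate, even for stochastic losses, and the extension to general graphs.

Two obstacles stand in the way. *i)* An agent does not know the probability that a state-action pair is observed, so she cannot form importance weights. *ii)* Feedback that is $d$ episodes late normally costs $\sqrt{dK}$ regret. This leads to our question:

> *Can every agent in every connected network learn as fast as if the network were complete?*

### 1.1 Key Insight: Forecasting the Updates in Transit

She can, up to a term that does not grow with $K$. Our algorithm has two parts.

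1. **A slowly moving ideal learner.** Kulkarni et al. (2026) replace an unknown inverse probability by the time until the same pair is seen again. They pay out the resulting estimate in small pieces while the policy keeps being updated. We apply this idea to the pooled observations of many agents. The resulting *ideal* policies have the regret of the complete graph. No agent can execute them, because they depend on messages that are still in transit.

2. **A forecast that only has to be right on average.** Since the pieces are small, the ideal policy is a small perturbation of an older policy that every agent knows. To first order, the perturbation is linear in the recent losses. Each agent estimates it from her own trajectories. The estimate is very noisy, but it enters her expected loss linearly and is never fed back to the learner, so its variance does not enter the leading term.

**Table 1.** Regret bounds in our notation, omitting logarithms, polynomial factors in $H$, and lower-order terms.

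| Setting | Network | Previous bound | Our bound (tight) |
|---|---|---|---|
| Bandits | connected | $\sqrt{(d+A\alpha_d/N)K}$ on average (Cesa-Bianchi et al., 2016) | $\sqrt{(1+A/N)K}$ |
| Bandits | connected | $\sqrt{(1+A/\deg v)K}$ (Bar-On and Mansour, 2019) | $\sqrt{(1+A/N)K}$ |
| Fresh AMDPs | previously complete, now connected | $\sqrt{(1+S^2A/N)K}$ (Lancewicki et al., 2022) | $\sqrt{(1+SA/N)K}$ |
| Non-fresh AMDPs | same | $S\sqrt K$, if $N\ge\sqrt K$ (ibid.) | $\sqrt{(S+SA/N)K}$ |
| Non-fresh stochastic MDPs | same | $\sqrt{(S+SA/\sqrt N)K}$ (ibid.) | $\sqrt{(S+SA/N)K}$ |

Our results, summarized in Table 1, are as follows.

1. For AMDPs, Theorem 4.1 and Corollary 4.2 give the complete-graph rate on every connected network, under both kinds of randomness. This answers both questions of Lancewicki et al. (2022) in $S$, $A$, $N$, and $K$.
2. For bandits, Theorem 5.1 replaces the delay term $\sqrt{dK}$ by $(d^2K)^{1/3}$. On a long cycle, the regret drops from $A^{1/4}\sqrt K$ to the full-information rate for large $K$.
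3. Theorem 5.2 gives a matching lower bound for every agent and every network.

Our bounds hold in expectation against an oblivious adversary. We do not obtain the optimal dependence on $H$, and we do not claim that the additive terms are tight.

### 1.2 Related Work

**Cooperative Bandits.** Awerbuch and Kleinberg (2008) study adversarial bandits with a public channel, and Seldin et al. (2014) study bandits with several observations per round. Our partition of the network into teams resembles the center-based construction of Bar-On and Mansour (2019). Yi and Vojnović (2023) give upper and lower bounds in terms of degrees and edge delays. By Theorem 5.1, lower bounds of that form do not extend to our model, where observations can be forwarded and each agent sees her own loss immediately.

Graph-independent individual regret is known for stochastic bandits (Barnea et al., 2024). When agents have *different* losses and compete on their average, the graph does affect the leading term (Qiu et al., 2026).

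**Single-Agent AMDPs.** Kulkarni et al. (2026) obtain $\widetilde{\mathcal O}(H^{5/2}\sqrt{SAK})$ regret by running Geometric Resampling (Neu and Bartók, 2016) on future episodes with rejection sampling. Li and Tsuchiya (2026) and Zhang (2026) reach the optimal $\widetilde{\mathcal O}(H\sqrt{SAK})$. The former also deliver losses gradually and use temporal-difference errors. Levy et al. (2026) give a model-free algorithm with $\widetilde{\mathcal O}(H^{3/2}\sqrt{SAK})$ regret.

Our ideal learner belongs to this line of work, and we claim no new single-agent rate. Its target is that of Expected Sarsa (van Seijen et al., 2009). Its decay is related to implicit exploration (Neu, 2015) and to recency-based exploration (Sutton, 1990).

**Delays and Predictions.** When a learner's *own* feedback is delayed by $d$, regret of order $\sqrt{dK}$ is unavoidable (Cesa-Bianchi et al., 2016). Flaspohler et al. (2021) and Hsieh et al. (2022) replace missing feedback by predictions and pay for the size of the prediction error. Our prediction errors are large, and we pay essentially for their bias. Schneider and Zimmert (2023) also separate the distribution that generates the data from the one that is played, in contextual bandits.

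## 2 Preliminaries

**Notation.** We write $x=(s,a)$ for a state-action pair. For a policy $\pi$ and a function $f$ on pairs, let $(\pi f)(s)=\sum_a\pi(a\mid s)f(s,a)$, with value $0$ at the terminal state. For a function $u$ on states, let $(Pu)(x)=\sum_{s'}P(s'\mid x)u(s')$.

### 2.1 Cooperative Adversarial MDPs

The $S$ non-terminal states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\ldots,\mathcal S_{H-1}$, and there are $A\ge2$ actions. The unknown transition $P$ moves from each layer to the next. An oblivious adversary fixes loss functions $\ell_1,\ldots,\ell_K$ with values in $[0,1]$. Bandits are the case $H=S=1$.

For a Markov policy $\pi$, let $q^\pi(s)$ and $q^\pi(x)$ be its visitation probabilities. Let $Q_k^\pi$ be its Q-function under $\ell_k$, and let $V_k^\pi=\sum_xq^\pi(x)\ell_k(x)$ be its expected loss. The performance difference lemma (Kakade and Langford, 2002) states that

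$$V_k^{\pi'}-V_k^\pi=\sum_sq^{\pi'}(s)\,\big(\pi'Q_k^\pi-\pi Q_k^\pi\big)(s).\tag{1}$$

The $N$ agents are the vertices of a known connected undirected graph. In episode $k$, agent $v$ executes a policy $\pi_{v,k}$ and observes her trajectory and its losses. She then sends messages to her neighbors, which arrive before episode $k+1$. The agents need no shared random seed.

Under **fresh** randomness, transitions are drawn independently for different agents. Under **non-fresh** randomness, each pair independently draws one successor per episode, which all agents share. We set

$$\sigma=H\ \text{ (fresh)},\qquad \sigma=S\ \text{ (non-fresh)}.$$

**Regret.** Let $\pi^\star$ minimize $\sum_kV_k^\pi$. The regret of agent $v$ is

$$\mathcal R_v=\mathbb E\sum_{k=1}^K\big(V_k^{\pi_{v,k}}-V_k^{\pi^\star}\big).$$

A bound for every loss sequence also bounds the pseudo-regret for i.i.d. loss functions. It therefore covers non-fresh stochastic MDPs.

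### 2.2 Teams

Call a pair of positive integers $(n,d)$ *admissible* if every ball of radius $d$ contains at least $n$ agents. By connectivity, $(n,n)$ is admissible for every $n\le N$.

Given an admissible pair, take a maximal set of *centers* at pairwise distances greater than $2d$. For each center, choose a *team* of $n$ agents within distance $d$, and number its *members* $1,\ldots,n$. The teams are disjoint.

Each member *follows* her own team. Every other agent follows a team whose center is within distance $2d$, which exists by maximality. Thus every agent is within distance

$$\tau=3d$$

of all members of the team she follows. Teams do not interact, so we fix one team from now on. We write $\Gamma=\sigma+SA/n$.

## 3 Technical Overview

### 3.1 Introduced Feedback Delays for a Team

The ideal learner keeps one number $g_k(x)$ for each pair and runs exponential weights on these numbers. When the team observes $x$, the entry is overwritten by a target $Y\in[0,H]$. In every episode, it is also multiplied by a factor $\rho$ slightly below $1$.

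If the next observation of $x$ comes $w$ episodes later, the target contributes $Y(\rho+\cdots+\rho^w)$ in total. The waiting time $w$ has mean about $1/W$, where $W$ is the unknown probability that the team observes $x$. This is the estimator of Kulkarni et al. (2026), delivered one piece per episode.

We simplify their estimator in two ways. The decay absorbs the change of $W$ during the wait, so we need no rejection step. The target is a one-step backup, so the data may come from an older policy. The second change matters on a network, where the agents only know older policies.

The regret of this learner depends on the data through $\sum_xq(x)/W(x)$. This sum is $SA$ for one agent and $\mathcal O(\Gamma)$ for a team.

### 3.2 Cancelling the Network Delay

Let $\pi_k$ be the ideal policy and $\eta$ its learning rate. In episode $k$, an agent knows $\pi_{k-\tau}$. She misses

$$G_k=\sum_{j=k-\tau+1}^kg_j,\qquad\text{where}\quad \pi_k\propto\pi_{k-\tau}\,e^{-\eta G_k}.$$

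Ignoring factors of $H$, the values of the two policies differ by a linear function of $\eta G_k$ plus $\mathcal O(\eta^2\tau^2)$. The linear part produces the usual delay cost $\eta\tau K$. The remainder sums to $\eta^2\tau^2K$, which stays bounded when $\eta$ is of order $1/\sqrt K$.

So it suffices to reproduce the linear part in expectation. In half of her episodes, the agent executes $\pi_{k-\tau}$ and collects data. In the other half, she applies twice the linear correction, with a forecast $\widehat G_k$ in place of $G_k$. In bandits, the correction moves a little probability toward the arms on which she has recently done well.

This also explains why the $\sqrt{dK}$ lower bound does not apply. A delay hurts when recent losses predict the current ones, and an agent can exploit that same predictability by repeating her own recent successes.

In MDPs, the forecast also needs sample transitions. These must be independent of the current entries $g_{k-\tau}$, so the team sets aside a random half of its episodes for this purpose.

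## 4 Attaining $\widetilde{\mathcal O}(H^2\sqrt{(\sigma+SA/N)K})$ Regret on Every Network

Fix $\eta>0$, and let $\gamma=\eta H^2$ and $\rho=e^{-\gamma}$.

**Reports.** The *reference policy* of episode $k$ is $\beta_k=\pi_{k-\tau}$, where $\pi_k$ is defined in (2) below. An agent in *reference mode* executes $\beta_k$, drawing an action for every state independently in advance. A member's *report* states her mode. In reference mode, it also contains her drawn actions, trajectory, and losses.

A member *claims* $x=(s,a)$ if she is in reference mode and

- she visits $x$, under fresh randomness;
- she has drawn $a$ at $s$, under non-fresh randomness.

Let $M_k(x)$ be the smallest index of a claimant, or $n$ if there is none. Let $I_k(x)=1$ if a claimant exists and the first claimant visits $x$, and let $I_k(x)=0$ otherwise. When $I_k(x)=1$, let $s'_k(x)$ be her next state.

Member 1 always adds a fair coin $\chi_k\in\{0,1\}$ to her report. Episode $k$ is *spare* if $\chi_k=0$.

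**The Ideal Learner.** For $k\le1$, let $g_k=0$ and let $\pi_k$ be uniform. For $k\ge1$, define

$$\pi_k(a\mid s)\propto\exp\Big(-\eta\sum_{j\le k}g_j(s,a)\Big),\tag{2}$$

$$g_{k+1}(x)=\rho\Big[g_k(x)+\chi_kI_k(x)\Big(\ell_k(x)+(\pi_kg_k)(s'_k(x))-g_k(x)\Big)\Big].\tag{3}$$

Both $g_k$ and $\pi_k$ are functions of the reports of episodes before $k$. Every follower can therefore compute $g_{k-\tau}$ and $\beta_k$ before episode $k$.

---

**Algorithm 1** (Agent $v$ in episode $k$)

1. Compute $g_{k-\tau}$ and $\beta_k$ from the reports.
2. With probability $1/2$, execute $\beta_k$ in reference mode.
3. Otherwise, compute $\widehat G_k$ by Algorithm 2 and draw a uniformly random layer $h$. Execute the policy that equals $\beta_k$ outside $\mathcal S_h$, and on $\mathcal S_h$ equals
$$\widetilde\pi(a\mid s)=\beta_k(a\mid s)\Big[1-2H\eta\Big(\widehat G_k(s,a)-(\beta_k\widehat G_k)(s)\Big)\Big].\tag{4}$$
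4. If $v$ is a member, send a report. Forward every report until it has traveled $\tau$ edges.

---

**The Forecast.** Let $O_t(x)$ indicate that agent $v$ was in reference mode in episode $t$ and visited $x$. The forecast imitates (3). It takes the observation pattern and the transitions from spare episodes, and the losses from the agent's own trajectories.

---

**Algorithm 2** (Forecast of agent $v$ in episode $k$)

1. Let $m=k-\tau$. If fewer than $\tau$ episodes before $m$ are spare, return $\widehat G_k=0$.
2. Let $j_m<j_{m+1}<\cdots<j_{k-1}$ be the last $\tau$ spare episodes before $m$. Set $\widehat g_m=g_m$.
3. For $t=m,\ldots,k-1$, toss a new fair coin $\chi'_t\in\{0,1\}$ and set, for every $x$,
$$\widehat g_{t+1}(x)=\rho\Big[\widehat g_t(x)+\chi'_tI_{j_t}(x)\Big((\beta_k\widehat g_t)(s'_{j_t}(x))-\widehat g_t(x)\Big)+\tfrac12M_{j_t}(x)\,O_t(x)\,\ell_t(x)\Big].\tag{5}$$
4. Return $\widehat G_k=\sum_{t=m+1}^k\widehat g_t$.

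---

Both algorithms run in polynomial time. They have the following guarantee.

**Theorem 4.1.** *Let $(n,d)$ be admissible, and pick*

$$\eta=\min\Big\{\frac1H\sqrt{\frac{\log A}{\Gamma K}},\ \frac1{2H^2(n+\tau)\tau^2}\Big\}.$$

*Then (4) always defines a policy, and every agent $v$ satisfies*

$$\mathcal R_v=\mathcal O\Big(H^2\sqrt{(\sigma+SA/n)K\log A}+H^3(n+d)d^2\log A\Big).$$

Taking $n=d=\min\{N,\lceil SA/\sigma\rceil\}$ gives $SA/n\le\sigma+SA/N$ and $n\le 2SA/\sigma$. The network then disappears from the bound.

**Corollary 4.2.** *On every connected network, every agent $v$ satisfies*

$$\mathcal R_v=\mathcal O\Big(H^2\sqrt{(H+SA/N)K\log A}+S^3A^3\log A\Big)\quad\text{(fresh)},$$

$$\mathcal R_v=\mathcal O\Big(H^2\sqrt{(S+SA/N)K\log A}+H^3A^3\log A\Big)\quad\text{(non-fresh)}.$$

*Proof Sketch of Theorem 4.1.* We write

$$\mathcal R_v=\underbrace{\mathbb E\sum_k\big(V_k^{\pi_k}-V_k^{\pi^\star}\big)}_{\text{Ideal}}+\underbrace{\mathbb E\sum_k\big(V_k^{\pi_{v,k}}-V_k^{\pi_k}\big)}_{\text{Lag}}.\tag{6}$$

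The first term is the regret of exponential weights plus the Bellman residuals of $g_k$. By (3), these residuals nearly telescope over time. The decay makes their sum favorable under $\pi^\star$, and they cost $\mathcal O(\eta H^3\Gamma)$ per episode under $\pi_k$.

For the second term, (4) cancels the first-order effect of the delay. The Taylor remainder and the bias of the forecast cost $\mathcal O(H\gamma^2\tau^3)$ per episode. The full proof is in Appendix A. ∎

## 5 A Sharper Bound for Bandits, and a Lower Bound

In bandits there are no transitions, and the probability that $\chi_tI_t(a)=1$ is known. It equals

$$W_t(a)=\tfrac12\Big(1-\big(1-\beta_t(a)/2\big)^n\Big).$$

We can then use an exactly unbiased forecast. Set $\widehat G_k=0$ for $k\le\tau$. Otherwise, start from $\widehat g_m=g_m$ with $m=k-\tau$, iterate

$$\widehat g_{t+1}=\rho\big[(1-W_t)\widehat g_t+W_t(1-z_t)\big],\qquad z_t(a)=\frac{2\,O_t(a)\,(1-\ell_t(a))}{\beta_t(a)},\tag{7}$$

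and return $\widehat G_k=\sum_{t=m+1}^k\widehat g_t$.

**Theorem 5.1.** *Let $H=S=1$, let $(n,d)$ be admissible, and pick*

$$\eta=\min\Big\{\sqrt{\frac{\log A}{\Gamma K}},\ \Big(\frac{\log A}{\tau^2K}\Big)^{1/3},\ \frac1{8\tau}\Big\}.$$

*Then Algorithm 1 with the forecast (7) ensures, for every agent $v$,*

$$\mathcal R_v=\mathcal O\Big(\sqrt{(1+A/n)K\log A}+\big(d^2K\log^2A\big)^{1/3}\Big).$$

*In particular, on every connected network, the choice $n=d=\min\{N,A\}$ gives*

$$\mathcal R_v=\mathcal O\Big(\sqrt{(1+A/N)K\log A}+\min\{N,A\}^2\log A\Big).$$

The term $(d^2K\log^2A)^{1/3}$ is at most the previous delay term $\sqrt{dK\log A}$ whenever the latter is below $K$. The proof is in Appendix B.

The leading terms cannot be improved. Lower bounds of this order appear in Seldin et al. (2014) and, with factors of $H$, in Lancewicki et al. (2022). Appendix C gives the standard argument in a form that applies to any designated agent.

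**Theorem 5.2.** *Suppose that $H=S=1$, or that $H\ge2$ and $S\ge2H$. Let $\sigma_0=1$ under fresh randomness and $\sigma_0=S$ under non-fresh randomness. For every network, algorithm, and agent $v$, some MDP and oblivious loss sequence force*

$$\mathcal R_v\ge\tfrac1{64}\min\Big\{K,\sqrt{(\sigma_0+SA/N)K}\Big\}.$$

## 6 Conclusion and Future Directions

When agents share their losses and the network is connected, the leading term of each agent's regret depends only on how many agents there are. Introduced feedback delays provide a pooled learner that moves slowly. An agent's own observations then predict its next moves well enough on average.

Several questions remain.

- *What is the optimal dependence on $H$?* It would be natural to try to forecast the optimal single-agent learners of Li and Tsuchiya (2026) or Zhang (2026).
- *How large must the additive term be?* Our correction is of first order. Higher-order corrections might bring the dependence on $d$ down to linear.
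- *Does the network matter against an adaptive adversary?* Our proof uses that $\ell_k$ is independent of the noise in the forecast.

# Supplementary Materials

## A Proofs for Cooperative AMDPs

Let $\Xi_k$ collect the agents' modes in episode $k$, the uniform variables from which they draw actions, and the successors drawn by the environment. The variables $\Xi_k$, the coins $\chi_k$, the forecast coins, and the layer choices are mutually independent. The quantities $M_k$, $I_k$, $s'_k$, and $O_k$ are functions of $(\beta_k,\Xi_k)$.

Let $\mathcal F_k$ be generated by $(\Xi_j,\chi_j)_{j\le k}$. Then $g_k$ and $\pi_k$ are $\mathcal F_{k-1}$-measurable.

We leave out of the analysis all states that no policy can reach. Every $\pi_k$ has full support, so $q^{\pi_k}(x)>0$ for all remaining pairs. For a policy $\beta$ with full support and a pair $x=(s,a)$, define

$$c^\beta(x)=\begin{cases}q^\beta(x)/2&\text{(fresh)},\\ \beta(a\mid s)/2&\text{(non-fresh)},\end{cases}\qquad \mu^\beta=\sum_{i=0}^{n-1}(1-c^\beta)^i,\qquad W^\beta=\frac{q^\beta\mu^\beta}4.$$

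We write $W_k=W^{\beta_k}$. For bandits, this agrees with the formula in Section 5.

### A.1 Proof of Main Theorem

We prove the theorem here and its lemmas in the following subsections.

*Proof of Theorem 4.1.* We may assume $\Gamma\le K$, since otherwise $\mathcal R_v\le HK\le H\sqrt{\Gamma K}$. As $\tau\ge3$, the choice of $\eta$ gives

$$\gamma\tau\le\tfrac14,\qquad\gamma\tau^3\le1,\qquad2\gamma n\tau^2\le1.\tag{8}$$

By Lemma A.5(i) and the last inequality, the bracket in (4) is nonnegative. The probabilities in (4) sum to one, so (4) is a policy.

Plugging Lemmas A.3 and A.6 into (6) gives

$$\mathcal R_v\le\frac{H\log A}\eta+18\eta H^3\Gamma K+6H\Gamma+9H\gamma^2\tau^3K+3H\tau.$$

By (8), the fourth term is at most $9\eta H^3K$. Also $\Gamma\le\sqrt{\Gamma K}$. Finally,

$$\frac{H\log A}\eta\le H^2\sqrt{\Gamma K\log A}+2H^3(n+\tau)\tau^2\log A,\qquad\eta H^3\Gamma K\le H^2\sqrt{\Gamma K\log A}.$$

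Since $\tau=3d$, the theorem follows. ∎

### A.2 Properties of the Reports

**Lemma A.1.** *Suppose that the reports of an episode are generated with a fixed reference policy $\beta$ of full support. Then, for all $x$ and $s'$,*

$$\mathbb E[M(x)]=\mu^\beta(x),\qquad\Pr\big(I(x)=1,\ s'(x)=s'\big)=2W^\beta(x)P(s'\mid x).$$

*Moreover, $\sum_xq^\beta(x)/W^\beta(x)\le4\Gamma$.*

*Proof.* Fix $x$, and let $c=c^\beta(x)$. In both models, the members claim $x$ independently with probability $c$. So $\Pr(M(x)\ge i)=(1-c)^{i-1}$ for $i\le n$, which gives the mean of $M(x)$.

Consider the event that none of the members $1,\ldots,i-1$ claims $x$. It is independent of the mode and the reference trajectory of member $i$. Under fresh randomness, this holds because the members are independent. Under non-fresh randomness, it holds because claims depend only on modes and drawn actions.

Member $i$ is in reference mode, visits $x$, and moves to $s'$ with probability $\frac12q^\beta(x)P(s'\mid x)$. In that case she claims $x$. Summing over $i$ gives $\frac12q^\beta(x)\mu^\beta(x)P(s'\mid x)$, as required.

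Finally, $(1-c)^n\le1/(1+nc)$ implies $\mu^\beta(x)\ge n/(1+nc)$. Hence $q^\beta(x)/W^\beta(x)\le4/n+4c^\beta(x)$. The last claim follows from $\sum_xc^\beta(x)\le\sigma/2$. ∎

**Lemma A.2.** *On every sample path, $0\le g_k\le H$. For all $j$ and $k$, the policies $\pi_j$ and $\pi_k$ agree pointwise within a factor $e^{\eta H|j-k|}$. Each of $q^\pi(x)$, $\mu^\pi(x)$, and $W^\pi(x)$ changes by at most a factor $e^{\gamma|j-k|}$ between $\pi=\pi_j$ and $\pi=\pi_k$.*

*Proof.* By induction on (3), $g_k(x)\in[0,H-h]$ on layer $h$. So each step of (2) changes each action probability by at most a factor $e^{\eta H}$.

The probability $q^\pi(x)$ is a sum over paths of products that contain at most $H$ action probabilities. For $q^\pi(s)$ there are at most $H-1$ of them. This proves the claim for $q^\pi(x)$, and also for $c^\pi(x)$.

The function $\varphi(c)=1-(1-c)^n$ is increasing and concave on $[0,1]$, with $\varphi(0)=0$. So if $c$ changes by at most a factor $\lambda$, then so do $\varphi(c)$ and $\varphi(c)/c$. It remains to note that $\mu^\pi=\varphi(c^\pi)/c^\pi$, and that

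$$W^\pi(x)=\tfrac12\varphi\big(q^\pi(x)/2\big)\ \text{ (fresh)},\qquad W^\pi(x)=\tfrac12q^\pi(s)\,\varphi\big(\pi(a\mid s)/2\big)\ \text{ (non-fresh)}.$$

∎

### A.3 Bounding Ideal

**Lemma A.3.** *If $\gamma\tau\le1/4$, then $\mathrm{Ideal}\le H\log A/\eta+18\eta H^3\Gamma K+6H\Gamma$.*

*Proof.* Let $\delta_k=\ell_k+P(\pi_kg_k)-g_k$ be the Bellman residual. For every policy $\pi$, conservation of flow gives

$$\sum_xq^\pi(x)\delta_k(x)=V_k^\pi-(\pi_kg_k)(s_0)+\sum_sq^\pi(s)\,(\pi_kg_k-\pi g_k)(s).$$

Write $q_k=q^{\pi_k}$ and $q^\star=q^{\pi^\star}$. Subtracting the identities for $\pi_k$ and $\pi^\star$ yields

$$V_k^{\pi_k}-V_k^{\pi^\star}=\sum_sq^\star(s)(\pi_kg_k-\pi^\star g_k)(s)-\sum_xq^\star(x)\delta_k(x)+\sum_xq_k(x)\delta_k(x).\tag{9}$$

By (3) and Lemma A.1, we also have, pointwise in $x$,

$$\mathbb E[g_{k+1}\mid\mathcal F_{k-1}]=\rho\,(g_k+W_k\delta_k).\tag{10}$$

We sum the three terms of (9) over $k$ in turn.

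*First term.* Fix $s$, and let $Z_k=\sum_a\exp(-\eta\sum_{j\le k}g_j(s,a))$. By Jensen's inequality,

$$\frac{Z_{k-1}}{Z_k}=\sum_a\pi_k(a\mid s)e^{\eta g_k(s,a)}\ge e^{\eta(\pi_kg_k)(s)}.$$

Also $Z_0=A$ and $Z_K\ge\exp(-\eta\sum_{k\le K}(\pi^\star g_k)(s))$. Hence $\sum_k(\pi_kg_k-\pi^\star g_k)(s)\le\log A/\eta$. As $\sum_sq^\star(s)=H$, the first term sums to at most $H\log A/\eta$.

*Second term.* Fix $x$ and omit it from the notation. Lemma A.2 gives $e^\gamma/W_k\ge1/W_{k+1}$. Using (10), $g_k\ge0$, and $g_1=0$, we get

$$\mathbb E\sum_{k=1}^K\delta_k=\mathbb E\sum_{k=1}^K\frac{e^\gamma g_{k+1}-g_k}{W_k}\ge\mathbb E\sum_{k=1}^K\Big(\frac{g_{k+1}}{W_{k+1}}-\frac{g_k}{W_k}\Big)\ge0.$$

Since $q^\star$ is deterministic, the second term contributes at most $0$.

*Third term.* Let $r_k=q_k/W_k$, which is $\mathcal F_{k-1}$-measurable. Lemmas A.1 and A.2 give

$$r_{k+1}\ge e^{-2\gamma}r_k,\qquad\sum_xr_k(x)\le4e^{\gamma\tau}\Gamma\le6\Gamma.$$

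For each $x$, (10) gives $\mathbb E[q_k\delta_k]=\mathbb E[r_k(e^\gamma g_{k+1}-g_k)]$. Summation by parts yields

$$\sum_{k=1}^Kr_k(e^\gamma g_{k+1}-g_k)=r_{K+1}g_{K+1}+\sum_{k=1}^K(e^\gamma r_k-r_{k+1})g_{k+1}\le Hr_{K+1}+3\gamma H\sum_{k=1}^Kr_k.$$

Here we used $0\le g_k\le H$ and $e^\gamma-e^{-2\gamma}\le3\gamma$ for $\gamma\le1/4$. Summing over $x$ bounds the third term by $6H\Gamma+18\gamma H\Gamma K$. ∎

### A.4 Bounding Lag

Fix an agent $v$ and an episode $k$. Let $m=k-\tau$, $\beta=\beta_k=\pi_m$, and $G_k=\sum_{t=m+1}^kg_t$. Define the linear functional

$$\mathcal C_k(f)=\sum_sq^\beta(s)\,\operatorname{Cov}_{a\sim\beta(\cdot\mid s)}\big(f(s,a),Q_k^\beta(s,a)\big).$$

It depends only on $\beta$ and the fixed loss $\ell_k$. Since $Q_k^\beta\in[0,H]$, we have

$$|\mathcal C_k(f)|\le\tfrac12H^2\|f\|_\infty.\tag{11}$$

**Lemma A.4** (Linearization). *For any forecast for which (4) is a policy,*

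$$\mathbb E\big[V_k^{\pi_{v,k}}\,\big|\,\mathcal F_{k-1},\widehat G_k\big]-V_k^{\pi_k}\le\eta\,\mathcal C_k\big(G_k-\widehat G_k\big)+\tfrac12H\gamma^2\tau^2.$$

*Proof.* The policy (4) differs from $\beta$ only on layer $h$, so it reaches each state of that layer with the same probability as $\beta$. By (1), its value is exactly

$$V_k^\beta-2H\eta\sum_{s\in\mathcal S_h}q^\beta(s)\operatorname{Cov}_{a\sim\beta(\cdot\mid s)}\big(\widehat G_k(s,a),Q_k^\beta(s,a)\big).$$

Each layer is corrected with probability $1/(2H)$. The conditional expectation in the lemma therefore equals $V_k^\beta-\eta\,\mathcal C_k(\widehat G_k)$.

Next, let $\beta^\lambda\propto\beta e^{-\lambda G_k}$ and $F(\lambda)=V_k^{\beta^\lambda}$, so that $F(\eta)=V_k^{\pi_k}$. Apply (1) to $\beta^\lambda$ and $\beta$, divide by $\lambda$, and let $\lambda\to0$. This gives $F'(0)=-\mathcal C_k(G_k)$.

Let $p(\lambda)>0$ be the probability of a fixed feasible trajectory under $\beta^\lambda$. Recall that $G_k\in[0,H\tau]$. The derivative $(\log p)'$ is a sum of $H$ centered values of $-G_k$, so $|(\log p)'|\le H^2\tau$. The second derivative $(\log p)''$ is minus a sum of $H$ variances of $G_k$, so it lies in $[-H^3\tau^2,0]$. Hence

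$$|p''|=p\,\big|(\log p)''+((\log p)')^2\big|\le H^4\tau^2p.$$

Every trajectory has loss in $[0,H]$, so $|F''|\le H^5\tau^2$. Taylor's theorem gives

$$V_k^{\pi_k}\ge V_k^\beta-\eta\,\mathcal C_k(G_k)-\tfrac12H\gamma^2\tau^2,$$

and the lemma follows. ∎

Call episode $k$ *ready* if at least $\tau$ episodes before $m$ are spare. In that case, let $\epsilon=e^{\gamma(k-j_m)}-1$.

Let $\mathcal G$ be generated by all $\chi_j$ with $j<m$, and by those $\Xi_j$ with $j<m$ and $\chi_j=1$. The update (3) ignores the reports of spare episodes. So $g_j$ and $\pi_j$ are $\mathcal G$-measurable for $j\le m$. Consequently, $\beta_t$ and $W_t$ are $\mathcal G$-measurable for all $t\le k$. The same holds for $\mathcal C_k$, for readiness, and for the indices $j_t$.

**Lemma A.5** (Forecast). *The output of Algorithm 2 has the following properties.*

*(i) On every sample path, $0\le\widehat G_k\le Hn\tau^2$.*

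*(ii) If episode $k$ is ready, then $\big\|\mathbb E[\widehat G_k-G_k\mid\mathcal G]\big\|_\infty\le2H\tau^2\epsilon$.*

*Proof.* (i) Each step of (5) keeps $\widehat g_t$ nonnegative and increases its maximum by at most $n/2$. Hence $\widehat G_k\le\tau(H+\tau n/2)\le Hn\tau^2$.

(ii) For a function $W$ with values in $[0,1]$, define

$$T_Wf=\rho\big[(1-W)f+W\,P(\beta f)\big].$$

This linear map does not increase the supremum norm. For $m\le t\le k$, let $\overline g_t=\mathbb E[g_t\mid\mathcal G]$ and $\widetilde g_t=\mathbb E[\widehat g_t\mid\mathcal G]$. Both equal $g_m$ at $t=m$. We compare their recursions for $m\le t<k$.

*The true entries.* Lemma A.2 gives $\pi_t\ge e^{-\eta H\tau}\beta$. So at each state, the total variation distance between $\pi_t$ and $\beta$ is at most $\eta H\tau$, and $|\pi_tg_t-\beta g_t|\le\gamma\tau\le\epsilon$. Taking the expectation of (10) given $\mathcal G\subseteq\mathcal F_{t-1}$ yields

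$$\overline g_{t+1}=T_{W_t}\overline g_t+\rho W_t\ell_t+e_t,\qquad\|e_t\|_\infty\le\epsilon.\tag{12}$$

*The forecast.* Given $\mathcal G$, the variables $\Xi_{j_t}$, $\Xi_t$, and $\chi'_t$ for $m\le t<k$ are mutually independent and have their original laws. In particular, $\widehat g_t$ is independent of $(\Xi_{j_t},\Xi_t,\chi'_t)$, and $M_{j_t}$ is independent of $O_t$. We also have $\mathbb E[O_t\mid\mathcal G]=q^{\beta_t}/2$. Applying Lemma A.1 to (5) gives

$$\widetilde g_{t+1}=T_{W_{j_t}}\widetilde g_t+\rho\widetilde W_t\ell_t,\qquad\widetilde W_t=\frac{q^{\beta_t}\mu^{\beta_{j_t}}}4=W_t\,\frac{\mu^{\beta_{j_t}}}{\mu^{\beta_t}}.\tag{13}$$

*Their difference.* We have $t-j_t\le k-j_m$ and $W_t\le1$. So Lemma A.2 gives $|W_{j_t}-W_t|\le\epsilon$ and $|\widetilde W_t-W_t|\le\epsilon$. Subtracting (12) from (13),

$$\widetilde g_{t+1}-\overline g_{t+1}=T_{W_{j_t}}(\widetilde g_t-\overline g_t)+\rho(W_{j_t}-W_t)\big(P(\beta\overline g_t)-\overline g_t\big)+\rho(\widetilde W_t-W_t)\ell_t-e_t.$$

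Since $\overline g_t\in[0,H]$, the norm of the difference grows by at most $3H\epsilon$ per step. Summing over the $\tau\ge3$ steps gives $3H\epsilon\,\tau(\tau+1)/2\le2H\tau^2\epsilon$. ∎

**Lemma A.6.** *Under (8), $\mathrm{Lag}\le9H\gamma^2\tau^3K+3H\tau$.*

*Proof.* Let $T$ be the index of the $\tau$-th spare episode in an infinite sequence of coins, so that $\mathbb E[T]=2\tau$. Every episode $k>T+\tau$ is ready. The other episodes contribute at most $3H\tau$ in expectation.

For a ready episode, $m-j_m$ counts the coins, read backward from episode $m-1$, up to the $\tau$-th zero. If we extend the coins to nonpositive indices, this count is a sum of $\tau$ independent geometric variables with mean $2$. Since $2-e^\gamma\ge e^{-2\gamma}$ for $\gamma\le1/4$,

$$\mathbb E\big[\epsilon\,\mathbb 1[k\text{ is ready}]\big]\le e^{\gamma\tau}\Big(\frac{e^\gamma}{2-e^\gamma}\Big)^\tau-1\le e^{4\gamma\tau}-1\le8\gamma\tau.$$

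Now take the expectation of Lemma A.4 given $\mathcal G$. The functional $\mathcal C_k$ is linear and $\mathcal G$-measurable, so the expectation passes inside it. By (11) and Lemma A.5(ii), episode $k$ contributes, on the event that it is ready, at most

$$\eta\cdot\tfrac12H^2\cdot2H\tau^2\cdot8\gamma\tau+\tfrac12H\gamma^2\tau^2\le9H\gamma^2\tau^3.$$

Summing over $k$ proves the lemma. ∎

## B Proof for Cooperative Bandits

*Proof of Theorem 5.1.* Here $\gamma=\eta$ and $\Gamma=1+A/n$. We may assume $\Gamma\le K$ and $\tau\log A\le K$, since otherwise the claim follows from $\mathcal R_v\le K$. Fix $k>\tau$, and let $m=k-\tau$.

We first check that (4) is a policy. Unrolling (7) gives

$$\widehat G_k=G^0-\sum_{t=m}^{k-1}\omega_tz_t,\qquad\omega_t=\sum_{j=t+1}^k\rho^{\,j-t}W_t\prod_{i=t+1}^{j-1}(1-W_i),$$

where $G^0\in[0,\tau]$ is the output obtained when every $z_t$ is zero. Lemma A.2 gives $\rho^{\,j-t}W_t\le W_j$. Therefore

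$$0\le\omega_t\le\sum_{j=t+1}^kW_j\prod_{i=t+1}^{j-1}(1-W_i)\le1.$$

Each $z_t$ is nonnegative and supported on at most one arm. Also $\beta_k\le e^{\eta\tau}\beta_t$, so $\sum_a\beta_k(a)z_t(a)\le2e^{1/8}\le3$. Hence $\widehat G_k(a)\le\tau$ for every arm, and $\sum_a\beta_k(a)\widehat G_k(a)\ge-3\tau$. The bracket in (4) is at least $1-8\eta\tau\ge0$.

Next, for $m\le t<k$, both $\beta_t$ and $W_t$ are $\mathcal F_{m-1}$-measurable, and $\mathbb E[1-z_t\mid\mathcal F_{m-1}]=\ell_t$. By (7) and (10), the conditional means of $\widehat g_t$ and $g_t$ given $\mathcal F_{m-1}$ both solve

$$f_m=g_m,\qquad f_{t+1}=\rho\big[(1-W_t)f_t+W_t\ell_t\big].$$

So $\mathbb E[\widehat G_k-G_k\mid\mathcal F_{m-1}]=0$. As $\mathcal C_k$ is $\mathcal F_{m-1}$-measurable, Lemma A.4 gives $\mathrm{Lag}\le\tau+\eta^2\tau^2K/2$. Together with Lemma A.3,

$$\mathcal R_v\le\frac{\log A}\eta+18\eta\Gamma K+\frac{\eta^2\tau^2K}2+6\Gamma+\tau=\mathcal O\Big(\sqrt{\Gamma K\log A}+(\tau^2K\log^2A)^{1/3}+\tau\log A\Big).$$

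Since $\tau\log A\le K$, the last term is at most the middle one. This proves the first bound. The second follows from

$$(d^2K\log^2A)^{1/3}=\big(\sqrt{K\log A}\big)^{2/3}\big(d^2\log A\big)^{1/3}\le\sqrt{K\log A}+d^2\log A.$$

∎

## C Proof of the Lower Bound

*Proof of Theorem 5.2.* We build an MDP with $X\ge S/2$ *test states*. If $H=1$, then $X=1$ and the test state is $s_0$.

If $H\ge2$, let $X=S-H$. Layer 1 consists of the test states and one dummy state, and every later layer has one dummy state. Dummy states have zero loss. At $s_0$, action 1 has loss $0$ and leads to a uniformly random test state. Every other action has loss $1$ and leads to the dummy state.

At each test state $s$, draw a hidden action $a_s$ independently and uniformly. The losses at test states are independent Bernoulli variables, with mean $\frac12-\varepsilon$ at $(s,a_s)$ and mean $\frac12$ elsewhere. Under the mean losses, a policy $\pi$ is worse than the optimum by at least

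$$\frac\varepsilon X\sum_s\big(1-\pi(a_s\mid s)\big),\tag{14}$$

where the sum is over the test states.

In one episode, the expected number of distinct actions that all agents together try at a given test state is at most

$$\kappa=\min\{N/X,A\}\ \text{ (fresh)},\qquad\kappa=\min\{N,A\}/X\ \text{ (non-fresh)}.$$

In both cases, $A/\kappa\ge(\sigma_0+SA/N)/4$. Set $\varepsilon=\frac18\min\{1,\sqrt{A/(\kappa K)}\}$.

Fix a test state $s$ and the hidden actions of the other test states. Let $\mathbb P_a$ be the law of the joint history of all agents when $a_s=a$. Let $\mathbb P_0$ be this law when all means at $s$ equal $\frac12$. Let $T_a$ count the episodes in which some agent visits $(s,a)$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le4\varepsilon^2\,\mathbb E_0[T_a],\qquad\text{and}\qquad\sum_a\mathbb E_0[T_a]\le\kappa K.$$

The variables $f_a=\frac1K\sum_k\pi_{v,k}(a\mid s)$ lie in $[0,1]$ and sum to one. By Pinsker's and Jensen's inequalities,

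$$\frac1A\sum_a\mathbb E_a[f_a]\le\frac1A+\sqrt{\frac{2\varepsilon^2\kappa K}A}\le\frac34.$$

By (14), the regret of agent $v$, averaged over the hidden actions and the losses, is at least $\varepsilon K/4$. Some fixed loss sequence does at least as well for the adversary, so

$$\mathcal R_v\ge\frac{\varepsilon K}4\ge\frac1{64}\min\Big\{K,\sqrt{(\sigma_0+SA/N)K}\Big\}.$$

∎
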